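\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{A Direct Proof of the Existence Theorem for $e$-Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Alizadeh and Lara gave a condition, in terms of the $q$-asymptotic function, under which an $e$-quasiconvex function has a nonempty and compact set of minimizers. We prove their theorem, under the same hypotheses, with a single chain of inequalities. The chain produces a point where the function is smaller than its lower limit at infinity, and both conclusions then follow from the Weierstrass theorem. We also show that the condition is not necessary, however the error bifunction is chosen, and we deduce a version with constraints.

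\medskip

\noindent{\bf Keywords:} Generalized convexity; Asymptotic functions; Noncoercive minimization.
\end{abstract}

\section{Introduction}

For a proper lower semicontinuous convex function on $\mathbb{R}^{n}$, the behavior at infinity decides whether the set of minimizers is nonempty and compact. This happens exactly when the asymptotic function is positive in every nonzero direction (see \cite[Proposition 3.1.3]{AT}).

A quasiconvex function may have a unique minimizer and zero slope at infinity, so this class calls for other asymptotic tools (see \cite{FFV,FH,HLM,Penot}, among others). One of them is the $q$-asymptotic function $f^{\infty}_{q}$, with which Flores-Baz\'an, Flores-Baz\'an and Vera \cite[Theorem 4.7]{FFV} recovered the above equivalence in the quasiconvex case.

Huang and Fang \cite{HF} defined $e$-quasiconvex functions by allowing an error term in the quasiconvexity inequality. For this larger class, Alizadeh and Lara \cite{AL} obtained an existence theorem and, independently of it, sufficient KKT conditions. Our subject is the existence theorem \cite[Theorem 12]{AL}. Under semicontinuity and homogeneity assumptions, it says that the set of minimizers is nonempty and compact if $f^{\infty}_{q}(u)>e(u,0)$ for all $u\neq0$. Their proof, the only one we know, consists of two arguments by contradiction. The first excludes an unbounded minimizing sequence, and the second excludes an unbounded sequence of minimizers.

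We give a direct proof, in which $e$-quasiconvexity serves as a {\it lower} bound for $f$ at the far end of a segment. If $f$ rises from a point $y$ in a direction $u$ by more than the error allows, then far away in that direction it stays above $f(y)$. We apply this once, in a direction along which $f$ is smallest at infinity, and find that the sublevel set through $y$ is bounded.

The ingredients are known. Letting one end of a segment go to infinity is the standard device of recession analysis (see \cite[Section 8]{Rock}), and the convex combinations and the rescaling of $e$ used below are those of \cite{AL}. Obtaining compactness from a strict inequality between the infimum and a value at infinity is also classical; it underlies, for instance, the method of Lions \cite{Lions}. Our contribution is the choice of the sequence and of the base point, which makes one estimate sufficient.

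Section \ref{sec:prelim} collects the definitions. Section \ref{sec:main} contains the proof, a comparison with the original one, a negative answer to the question of necessity left open in \cite[Remark 14]{AL}, and the constrained case.

\section{Preliminaries and Notation}\label{sec:prelim}

For $f:\mathbb{R}^{n}\rightarrow\mathbb{R}\cup\{+\infty\}$ and $\lambda\in\mathbb{R}$, we write ${\rm dom}\,f:=\{x: f(x)<+\infty\}$ and $S_{\lambda}(f):=\{x: f(x)\leq\lambda\}$. We call $f$ proper if ${\rm dom}\,f\neq\emptyset$. The set of minimizers of $f$ on $\Omega$ is ${\rm argmin}_{\Omega}\,f$. Lower and upper semicontinuous are abbreviated to lsc and usc.

The only external result we need is the Weierstrass theorem: {\it an lsc function $f:\mathbb{R}^{n}\rightarrow\mathbb{R}\cup\{+\infty\}$ attains its minimum on every nonempty compact set.}

\subsection{Generalized Convexity}

An error bifunction is a symmetric map $e:\mathbb{R}^{n}\times\mathbb{R}^{n}\rightarrow[0,+\infty]$ that is not identically $+\infty$.

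\begin{definition}{\rm (\cite{HF}; see \cite[Definition 2]{AL})}
Let $e$ be an error bifunction that is finite on ${\rm dom}\,f\times{\rm dom}\,f$. The function $f$ is $e$-quasiconvex if
\begin{equation}\label{eq:eqcx}
 f(sx+(1-s)y)\leq\max\{f(x),f(y)\}+s(1-s)\,e(x,y)
\end{equation}
whenever $x,y\in\mathbb{R}^{n}$ and $s\in\,]0,1[$.
\end{definition}

The case $e\equiv0$ is ordinary quasiconvexity.

\subsection{Asymptotic Analysis}

The $q$-asymptotic function \cite{FFV} of a proper function $f$ is
\begin{equation}\label{eq:q}
 f^{\infty}_{q}(u):=\sup_{y\in{\rm dom}\,f}\ \sup_{t>0}\frac{f(y+tu)-f(y)}{t}.
\end{equation}
The asymptotic cone of a nonempty closed convex set $\Omega$, needed only in the constrained case, is
$$\Omega^{\infty}:=\{u\in\mathbb{R}^{n}:~y+tu\in\Omega,~\forall~y\in\Omega,~\forall~t>0\}.$$

\section{Existence and Compactness of Minimizers}\label{sec:main}

\begin{theorem}{\rm (\cite[Theorem 12]{AL})}\label{thm:main}
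Let $e$ be a usc error bifunction with
\begin{equation}\label{eq:hom}
 e(\lambda x,\lambda y)=\lambda e(x,y),~\forall~x,y\in\mathbb{R}^{n},~\forall~\lambda\geq0,
\end{equation}
and let $f:\mathbb{R}^{n}\rightarrow\mathbb{R}\cup\{+\infty\}$ be proper, lsc and $e$-quasiconvex. If
\begin{equation}\label{eq:cond}
 f^{\infty}_{q}(u)>e(u,0),~\forall~u\neq0,
\end{equation}
then ${\rm argmin}_{\mathbb{R}^{n}}\,f$ is nonempty and compact.
\end{theorem}

\begin{proof}
Let $\ell:=\liminf_{\lVert x\rVert\rightarrow+\infty}f(x)\in[-\infty,+\infty]$. Take $x_{k}$ with $\lVert x_{k}\rVert\rightarrow+\infty$, $f(x_{k})\rightarrow\ell$ and, after passing to a subsequence, $x_{k}/\lVert x_{k}\rVert\rightarrow u\neq0$. By \eqref{eq:q} and \eqref{eq:cond}, there are $y\in{\rm dom}\,f$ and $t>0$ with $f(y)+te(u,0)<f(y+tu)$. Put $s_{k}:=t/\lVert x_{k}\rVert$, so that $s_{k}\rightarrow0^{+}$ and $s_{k}x_{k}\rightarrow tu$. Then
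\begin{align*}
 f(y)+te(u,0)&<f(y+tu)\\
 &\leq\liminf_{k}f(s_{k}x_{k}+(1-s_{k})y)
   &&\text{($f$ lsc)}\\
 &\leq\limsup_{k}\big[\max\{f(x_{k}),f(y)\}+e(s_{k}x_{k},s_{k}y)\big]
   &&\text{(\eqref{eq:eqcx}, \eqref{eq:hom}, $e\geq0$)}\\
 &\leq\max\{\ell,f(y)\}+te(u,0)
   &&\text{($e$ usc, \eqref{eq:hom}).}
\end{align*}
Hence $f(y)<\ell$, so the nonempty closed set $S_{f(y)}(f)$ is bounded. By the Weierstrass theorem, ${\rm argmin}_{\mathbb{R}^{n}}\,f$ is a nonempty closed subset of this compact set.
\end{proof}

\begin{remark}{\rm
Each half of the proof in \cite{AL} aims at the contradiction $f^{\infty}_{q}(u)\leq e(u,0)$. It must therefore treat every pair $(y,t)$, and it does so through the comparison $f(x_{k})\leq f(y)$ for large $k$. (For a minimizing sequence this comparison can fail when $y$ is a minimizer. The step is repaired by noting that $\max\{f(x_{k}),f(y)\}\rightarrow f(y)$.)

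The proof above needs neither a minimizing sequence nor a prior comparison of $f(x_{k})$ with $f(y)$. It uses one pair $(y,t)$, and the strict inequality itself decides which term of the maximum is larger. Its outcome, $f(y)<\ell$, gives existence and compactness together.}
\end{remark}

For $e\equiv0$, condition \eqref{eq:cond} is also necessary \cite[Theorem 4.7]{FFV}. In general, one may destroy \eqref{eq:cond} simply by enlarging $e$, so the meaningful question is whether it must hold for {\it some} admissible $e$. The next example shows that it need not.

\begin{example}\label{ex:converse}{\rm
Let $f(x):=\lvert\lvert x\rvert-1\rvert$ on $\mathbb{R}$, so that ${\rm argmin}_{\mathbb{R}}\,f=\{-1,1\}$. Since $f$ is $1$-Lipschitz, we have $f^{\infty}_{q}(1)\leq1$ and, for $z:=sx+(1-s)y$,
$$f(z)\leq f(x)+(1-s)\lvert x-y\rvert,\qquad f(z)\leq f(y)+s\lvert x-y\rvert.$$
Adding these with weights $s$ and $1-s$ gives \eqref{eq:eqcx} for the continuous error bifunction $2\lvert x-y\rvert$, which satisfies \eqref{eq:hom}.

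Now let $e$ be any usc error bifunction for which $f$ is $e$-quasiconvex. For $\varepsilon\in\,]0,1[$, inequality \eqref{eq:eqcx} with $x=1$, $y=-\varepsilon$ and $s=\varepsilon/(1+\varepsilon)$ reads
$$1=f(0)\leq1-\varepsilon+\frac{\varepsilon}{(1+\varepsilon)^{2}}\,e(1,-\varepsilon).$$
Thus $e(1,-\varepsilon)\geq1$, and upper semicontinuity gives $e(1,0)\geq1\geq f^{\infty}_{q}(1)$. So \eqref{eq:cond} fails for every such $e$.}
\end{example}

We finish with the constrained case, using the indicator function as in \cite{AL}.

\begin{corollary}\label{cor:constr}
Let $e$ be a usc error bifunction satisfying \eqref{eq:hom}, let $f$ be lsc and $e$-quasiconvex, and let $\Omega\subseteq{\rm dom}\,f$ be nonempty, closed and convex. If
\begin{equation}\label{eq:constr}
 \sup_{y\in\Omega}\ \sup_{t>0}\frac{f(y+tu)-f(y)}{t}>e(u,0),~\forall~u\in\Omega^{\infty}\setminus\{0\},
\end{equation}
then ${\rm argmin}_{\Omega}\,f$ is nonempty and compact.
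\end{corollary}

\begin{proof}
By \eqref{eq:hom}, $e(0,0)=0$. Being usc, $e$ is finite near $(0,0)$, hence everywhere by \eqref{eq:hom}. Let $g:=f$ on $\Omega$ and $g:=+\infty$ elsewhere. Then $g$ is proper, lsc and $e$-quasiconvex. For $u\in\Omega^{\infty}\setminus\{0\}$, condition \eqref{eq:constr} says that $g^{\infty}_{q}(u)>e(u,0)$. For $u\notin\Omega^{\infty}$, there are $y\in\Omega$ and $t>0$ with $y+tu\notin\Omega$, so $g^{\infty}_{q}(u)=+\infty>e(u,0)$. Theorem \ref{thm:main} therefore applies to $g$.
\end{proof}

\begin{remark}{\rm
In \cite[Proposition 15]{AL}, the left-hand side of \eqref{eq:constr} is replaced by $f^{\infty}_{q}(u)$, where $y$ ranges over all of ${\rm dom}\,f$. That weaker condition is not sufficient. Take the quasiconvex function $f(x):=\min\{\lVert x\rVert,1\}$ on $\mathbb{R}^{2}$, with $e\equiv0$ and $\Omega:=\mathbb{R}\times\{1\}$. Choosing $y=0$ in \eqref{eq:q} gives $f^{\infty}_{q}(u)>0$ for all $u\neq0$. However, $f$ is constant on $\Omega$, so ${\rm argmin}_{\Omega}\,f=\Omega$ is unbounded.}
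\end{remark}

\section{Conclusions}

The condition of Alizadeh and Lara, used in one suitably chosen direction, gives a point where the function lies below its lower limit at infinity. Their existence theorem is then a consequence of the Weierstrass theorem. Beyond the quasiconvex case the condition is not necessary, and in constrained problems it has to be tested at feasible points.

\end{document}
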